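# Phase transitions in lexicon learning with arbitrary confounder distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate how long a cross-situational learner with a mutual exclusivity constraint takes to acquire a lexicon. Reisenauer, Smith and Blythe found a transition between maximally and partially efficient learning by keeping one candidate loop in one model. We control all loops, for every distribution of contexts of bounded size. This fixes the learning time to within an explicit window of optimal order, and yields a general criterion for the transition in large lexicons. We also find the exact boundary of the region in which every environment with labeled meanings is learned maximally efficiently. For the resampled Zipf model we prove that the single-loop formula has vanishing relative error at all times. With $W$ words and $M\gg\ln W$ possible confounders per word, the critical context size is asymptotically $\ln W\,\ln(M/\ln W)$. When confounder and word frequencies are unrelated, we obtain a different limit law, to which loops of every length contribute.

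---

An adult knows tens of thousands of words, most of them acquired in situations that admitted several interpretations [1]. A learner can resolve this ambiguity by retaining only those meanings that accompany every use of a word, which is known as *cross-situational learning* [2]. The learner can also discard meanings that already belong to other words, which is known as *mutual exclusivity* [3]. We ask in which environments these two mechanisms deliver the whole lexicon as soon as its last word has been heard.

When words are learned independently, large lexicons are acquired quickly if the confounding meanings are uniformly distributed [4], and much more slowly if they are not [5]. Reisenauer, Smith and Blythe [6] reduced learning under mutual exclusivity to the elimination of *candidate loops*. For their resampled Zipf (RZ) model they predicted a dynamical phase transition when the commonest confounder has frequency $a^*=1-2/(3W)$. This prediction assumes that a single loop matters, and concerns a vanishing failure probability at fixed lexicon size $W$. The relation between $a^*$ and the context size was found by simulation, and other models were treated numerically by keeping loops of length two.

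Later work has covered a single word with infinitely many, possibly correlated, confounders [7]. Lexicon learning with finite memory has also been analyzed, using independently inferred meanings and the slowest decay modes [8]. Loops similarly obstruct recovery in the planted matching problem [9], where the edges are independent. Here, by contrast, both words and meanings are nonuniform, and the meanings in a context may be correlated in any way.

Our main result is that the transition can be located, with proof, in this general setting. We also solve the RZ model for large lexicons. The tools are established ones: Shearer's inequality [10,11], the matrix-tree theorem [12], and the exponential clocks used in the theory of caches [13]. What is new is the set of learning times and phase boundaries (R1)–(R5) below.

We work with the model of [6]. Word $i\in\{1,\dots,W\}$ is spoken as an independent Poisson process of rate $\phi_i>0$. Each episode presents the target meaning $i$ and a *context* of at most $C\ge1$ other meanings from a finite set. Contexts are drawn independently from an arbitrary distribution that depends only on the word. We call this family of distributions the *environment*, and write $a_{ij}<1$ for the probability that a context of word $i$ contains meaning $j$. Meanings $1,\dots,W$ are *labeled*, and any others are *unlabeled*.

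A confounder *survives* for a word if it has appeared in all of that word's contexts. A word is learned once it has been heard and all of its surviving confounders are targets of learned words. Let $T$ be the time at which every word is learned. Put $L(t)=\Pr(T\le t)$, and let $t^*$ be the first time at which $L\ge1-\epsilon$. The time $T_0\le T$ at which every word has been heard has distribution function

$$H(t)=\prod_i\left(1-e^{-\lambda_i}\right),\qquad \lambda_i=\phi_it. \tag{1}$$

We call learning *maximally efficient* when $T=T_0$ exactly.

Draw an arrow $i\to j$ when the labeled meaning $j$ survives for word $i$, and an arrow $i\to i$ for each surviving unlabeled meaning. The criterion of [6] is that the lexicon is learned precisely when all words have been heard and this graph has no directed loop. Indeed, no word on a loop can be the first of that loop to be learned, whereas a loop-free graph is exhausted by repeatedly deleting a word with no outgoing arrow.

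We first treat a lexicon of any size. Given that word $i$ has been heard, meaning $j$ survives with probability

$$\Lambda_{ij}(t)=\frac{e^{\lambda_ia_{ij}}-1}{e^{\lambda_i}-1}. \tag{2}$$

Let $\Lambda(t)$ be the $W\times W$ matrix with these off-diagonal entries, and with $\Lambda_{ii}$ equal to the sum of (2) over unlabeled meanings. For a nonnegative matrix $X$, put $D(X)=\det(I-X)$ if its spectral radius $\rho(X)$ is below one, and $D(X)=0$ otherwise.

**(R1)** *For all word rates, all environments and all $t>0$,*

$$H(t)\,D(\Lambda(t))\le L(t)\le H(t)\,D(\Lambda(t)/C). \tag{3}$$

*For $0<\epsilon<1$, let $\hat t$ be the first time at which the left side reaches $1-\epsilon$. Then*

$$\hat t-\frac{2\ln C}{r}\le t^*\le\hat t,\qquad r=\min_{i\ne j}\phi_i(1-a_{ij}). \tag{4}$$

The proof is in Appendix A. The width of this window does not depend on $\epsilon$, so $t^*/\hat t\to1$ as $\epsilon\to0$ in every environment. The appendix also gives two environments with identical $\phi_i$ and $a_{ij}$ whose learning times differ by $(\frac12+o(1))\ln C/r$ for large $C$. No prediction based on these frequencies can therefore narrow the window by more than a factor of $4+o(1)$.

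We now take $W\to\infty$ with Zipf word frequencies, $\phi_i=1/(\mu i)$ and $\mu=\sum_{i\le W}1/i$. The environment may depend on $W$, and "with high probability" means with probability tending to one. The exposure time satisfies $T_0/t_0\to1$ in probability, where $t_0=\mu W\ln W$. It competes with

$$t_{\rm loop}=\inf\{t>0:D(\Lambda(t))\ge\tfrac12\}.$$

**(R2)** *Let $\delta=1-\max a_{ij}$, and suppose that $1+\ln C=o(\delta\ln W)$. Then*

$$\frac{T-\max(t_0,t_{\rm loop})}{t_0}\to0\quad\text{in probability}. \tag{5}$$

*Moreover, $\Pr(T=T_0)\to1$ if $\limsup t_{\rm loop}/t_0<1$, and $\Pr(T=T_0)\to0$ if $\liminf t_{\rm loop}/t_0>1$.*

This covers, for example, every environment with $C=W^{o(1)}$ and confounder frequencies bounded away from one. Throughout this class, correlations between meanings have no effect on the position of the transition.

Long loops cannot be dropped from the criterion. Arrange the words in rings of $k\ge2$ consecutive ranks, each word being confounded only by the next, with fixed frequency $a$. Then $t_{\rm loop}\sim t_0/[k(1-a)]$, so the transition is at $a=1-1/k$. For $k\ge3$ there are no loops of length two, and the two-loop approximation of [6] misses this transition.

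Polynomially large contexts lie outside (R2), but the worst case can still be found exactly.

**(R3)** *Suppose that all meanings are labeled, $a_{ij}\le a$ and $C=W^{\gamma+o(1)}$, with fixed $0<a<1$ and $0\le\gamma\le1$. Put*

$$s^*=\max\left\{1,\frac{1+\gamma}{2(1-a)}\right\}. \tag{6}$$

*For every $s>s^*$, we have $T\le st_0$ with high probability. If $a<(1-\gamma)/2$, then $T=T_0$ with high probability. For every such $a$ and $C$ there are environments in which $T/t_0\to s^*$ in probability.*

Thus $2a+\gamma=1$ is the boundary of the region in which mutual exclusivity is maximally efficient whatever the environment. Results (R2) and (R3) are proved in Appendix B.

We next turn to the RZ model, whose transition occurs at confounder frequencies too close to one for (R2) to apply. Each word $i$ independently receives a candidate set $\mathcal M_i$ of $M$ other labeled meanings, drawn successively without replacement with weights $1/j$. These are ranked by increasing $j$. A context consists of $C<M$ successive draws without replacement from $\mathcal M_i$, the meaning of rank $k$ having weight $1/k$. Let $q=1-a^*$ be the probability that rank one is omitted.

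**(R4)** *Suppose that $M/\ln W\to\infty$. With high probability the candidate sets are such that, uniformly in $t\ge0$ and $1\le C<M$,*

$$1-L(t)=(1+o(1))\left[1-H(t)\left(1-e^{-3qt/(2\mu)}\right)\right], \tag{7}$$

$$\Pr(T=T_0)=1-e^{-\frac32qW\ln W}+o(1). \tag{8}$$

*The critical context size is*

$$C_c=\ln W\,\ln(M/\ln W). \tag{9}$$

*That is, (8) tends to one if $\limsup C/C_c<1$ and to zero if $\liminf C/C_c>1$. If $C/C_c\to x\in(0,\infty)$, then $\ln T/\ln W\to\max(1,x)$ in probability.*

Because the error in (7) is relative and uniform in time, it covers both orders of limits. Letting $t\to\infty$ first gives the decay rate $\min\{1/(\mu W),3q/(2\mu)\}$. This proves, for large $W$, the change of slowest mode at $q=2/(3W)$ predicted in [6]. Equation (8) shows, however, that almost all learners are still maximally efficient at that point. A typical learner is slowed only when $q$ falls to order $1/(W\ln W)$.

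It was also reported in [6] that a transition appears to persist when confounder and word frequencies are uncorrelated. To model this, let each word's ranked candidate list be an independent, uniformly random ordered list of $M$ other labeled meanings. Contexts are drawn from it as before.

**(R5)** *Uniformly in $t>0$ and $1\le C<M<W$, the learning probability averaged over these lists is*

$$\overline L(t)=H(t)(1-u)e^u+o(1),\qquad u=\int_0^1e^{-qt/(\mu Wx)}\,dx. \tag{10}$$

Hence $T/t_0\to1$ in probability if $q\ln W\to\infty$, and $T/t_0\to\infty$ if $q\ln W\to0$. The factor $(1-u)e^u=\exp(-\sum_{k\ge2}u^k/k)$ contains loops of every length. It is familiar as the probability that a sparse homogeneous random digraph is acyclic [14]. Results (R4) and (R5) are proved in Appendices C and D.

In summary, the transition to maximally efficient learning occurs far beyond the RZ model, but its position depends strongly on which words confound which. In the worst labeled environment with small contexts, efficiency is lost once confounders appear in more than half of the episodes. With random candidate lists it persists until $1-a^*$ is of order $1/\ln W$. When frequent words supply the frequent confounders, it persists until $1-a^*$ is of order $1/(W\ln W)$. The empirical question raised in [6], of whether frequent confounders correspond to frequent words, thus decides a factor of order $W$ in the learner's tolerance of ambiguity. We have not determined the RZ phase diagram for $M=O(\ln W)$, where the two commonest words need not confound each other, although (R1) still applies there.

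## Appendix A: Learning time for a general context distribution

We need the following form of Shearer's inequality and the matrix-tree theorem [10–12]. We include the standard arguments for completeness.

*Let $Y$ be a bounded random square matrix of nonnegative integers with independent rows and mean $X$. Regard $Y_{ij}$ as the number of arrows $i\to j$. Then*

$$\Pr(Y\text{ has no loop})\ge D(X), \tag{A1}$$

*with equality if every row sum of $Y$ is at most one.*

For the inequality we may assume $\rho(X)<1$. For a vertex set $V$, let $P(V)$ be the probability that $V$ contains no loop, and let $d(V)=\det(I-X_V)$. This is positive because $\rho(X_V)\le\rho(X)$. Write $w(\ell)$ for the product of the entries of $X$ around a loop $\ell$. For $i\in V$, a union bound with independence of the rows, and the cycle expansion of the determinant, give respectively

$$P(V)\ge P(V\setminus i)-\sum_{\ell\ni i}w(\ell)P(V\setminus\ell),$$

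$$d(V)=d(V\setminus i)-\sum_{\ell\ni i}w(\ell)d(V\setminus\ell).$$

Both sums run over loops in $V$. We claim that $f=P/d$ is nondecreasing under inclusion. By induction on $|V|$ we have $f(V\setminus\ell)\le f(V\setminus i)$, and the two displays then give $P(V)\ge f(V\setminus i)d(V)$. This proves the claim, and (A1) follows from $f(\emptyset)=1$.

Now suppose that the row sums are at most one. If there is no loop, $Y$ is nilpotent and $\det(I-Y)=1$. If there is a loop, the corresponding rows of $I-Y$ sum to zero. By multilinearity and independence, the probability of no loop is therefore $\langle\det(I-Y)\rangle=\det(I-X)$. This equals $D(X)$, since $\rho(X)\le1$ and the determinant vanishes if $\rho(X)=1$.

To prove (3), condition on every word having been heard by time $t$. The arrow matrix $Y$ then has independent rows, mean $\Lambda(t)$ and row sums at most $C$. The lower bound is (A1). For the upper bound, let each word independently keep at most one arrow, choosing $i\to j$ with probability $Y_{ij}/C$. The thinned matrix has mean $\Lambda/C$, so it is loop-free with probability exactly $D(\Lambda/C)$. It is loop-free whenever $Y$ is, which proves (3).

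To convert (3) into a statement about times, we use

$$\Phi(X):=-\ln D(X)=\sum_{k\ge1}\frac{\operatorname{tr}X^k}{k}. \tag{A2}$$

When $\rho(X)\ge1$ both sides are infinite, as is seen by applying the identity to $zX$ with $z\uparrow1/\rho(X)$. Thus $\Phi$ is nondecreasing in each entry, and $\Phi(JX)\ge J\Phi(X)$ for $J\ge1$.

For $a=a_{ij}>0$, the logarithmic derivative of (2) with respect to $\lambda=\lambda_i$ is $[g(a\lambda)-g(\lambda)]/\lambda$, where

$$g(x)=\frac{x}{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2.$$

Since $x\coth x$ increases for $x>0$, we have $g'\ge\frac12$. The logarithmic derivative is therefore at most $-(1-a)/2$, and entry by entry

$$\Lambda(t+s)\le e^{-rs/2}\Lambda(t),\qquad s\ge0. \tag{A3}$$

The right side of (3) at time $t$ is consequently at most the left side at time $t+2\ln C/r$. This gives (4).

To see that the window has the right order, take $C+1$ words of equal rate. One of them, the hub, is confounded by all the others, and each of the others is confounded only by the hub. All these frequencies equal $1-\delta$. Let $\delta\to0$ at fixed $C$, so that $rT_0\to0$ in probability.

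In the first environment, the hub's context is either full or empty. One empty context breaks all loops, so $rt^*\le\ln(1/\epsilon)+o(1)$. In the second, the hub's context omits at most one meaning, each with probability $\delta$. By Poisson splitting, the $C$ loops then have independent exponential lifetimes of rate $2r$. Hence

$$rt^*\to-\tfrac12\ln\left[1-(1-\epsilon)^{1/C}\right]=\tfrac12\ln C+O_\epsilon(1).$$

## Appendix B: Learning time in the large-lexicon limit

At $t=st_0$, with $s>0$ fixed, every word has $\lambda_i\ge s\ln W$. The rarest $\lfloor W/\ln W\rfloor$ words have $\lambda_i=(s+o(1))\ln W$. Thus $\Sigma=\sum_ie^{-\lambda_i}=W^{1-s+o(1)}$. Since $1-\Sigma\le H\le e^{-\Sigma}$, we obtain $T_0/t_0\to1$ in probability.

For the rings described in the main text, $D(\Lambda)=\prod_\ell[1-w(\ell)]$. The same estimate gives $\sum_\ell w(\ell)=W^{1-ks(1-a)+o(1)}$, and hence the stated value of $t_{\rm loop}$.

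To prove exact equality of $T$ and $T_0$, we use a *primed graph*. Sample each word's sequence of contexts in advance, and give a word that has not yet been heard the arrows of its first context. This graph has independent rows, only loses arrows as time passes, and agrees with the true graph from time $T_0$ onward. If it is loop-free at time $t$, then $T\le\max(T_0,t)$.

A confounder survives in the primed graph with probability $B_{ij}=e^{-\lambda_i}(e^{\lambda_ia_{ij}}-1+a_{ij})$. Using $x\le e^x-1\le xe^x$, we find

$$B_{ij}\le(1+1/\lambda_i)\Lambda_{ij},\qquad B_{ij}\le\min\{1,a_{ij}(1+\lambda_i)\}\,e^{-\lambda_i(1-a_{ij})}. \tag{B1}$$

*Proof of (R2).* Fix $\eta>0$ and put $J=W^{\eta\delta/2}$, so that $J/C\to\infty$. Since $r\ge\delta/(\mu W)$, (A3) gives $\Lambda(t+\eta t_0)\le\Lambda(t)/J$. By (A2) and the definition of $t_{\rm loop}$, for large $W$,

$$\Phi(2\Lambda(t))\le(2/J)\ln2\to0\qquad\text{if }t\ge t_{\rm loop}+2\eta t_0,$$

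$$\Phi(\Lambda(t)/C)\ge(J/C)\ln2\to\infty\qquad\text{if }0<t\le t_{\rm loop}-2\eta t_0.$$

Together with (3) and $T_0/t_0\to1$, these prove (5). They therefore also give $\Pr(T=T_0)\to0$ when $\liminf t_{\rm loop}/t_0>1$.

If $\limsup t_{\rm loop}/t_0<1$, choose $\eta$ so that $t=(1-\eta)t_0$ eventually exceeds $t_{\rm loop}+2\eta t_0$. By (A1) and (B1), the primed graph is loop-free at time $t$ with probability at least $D(2\Lambda(t))\to1$. As $T_0>t$ with high probability, it follows that $T=T_0$ with high probability. ∎

*Proof of (R3).* Put $y=t/(\mu W)$ and $v=(1+y)e^{-(1-a)y}$. If $y\ge a/(1-a)$, then (B1) and $\lambda_i\ge y$ give $B_{ij}\le a_{ij}v$. Since $\sum_ja_{ij}\le C$, the $k$th power of the matrix $(a_{ij})$ has trace at most $WC^{k-1}$. There are no loops of length one. Provided $Cv\le\frac12$, we therefore have

$$\Pr(\text{the primed graph has a loop})\le\sum_{k\ge2}WC^{k-1}v^k\le2WCv^2. \tag{B2}$$

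At $t=st_0$ we have $v=W^{-s(1-a)+o(1)}$. If $s(1-a)>(1+\gamma)/2$, both $Cv$ and $WCv^2$ tend to zero, so $T\le\max(T_0,st_0)$ with high probability. When $a<(1-\gamma)/2$ we may take $s<1$, which gives $T=T_0$.

For the matching example, put $n=\lfloor W/\ln W\rfloor$ and $h=\min(C+1,n)$. Form $m=\lfloor n/h\rfloor$ disjoint groups of size $h$ among the rarest $n$ words. The context of a grouped word is the rest of its group with probability $a$, and is empty otherwise. All other words have empty contexts.

Call a grouped word *stuck* if it has not yet occurred with an empty context. At time $st_0$, grouped words are stuck independently, each with probability at least $p=W^{-s(1-a)+o(1)}$. Two stuck words in one group prevent learning, since either one of them is unheard or they form a loop. A given group contains two stuck words with probability at least a constant times $\min(1,h^2p^2)$.

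Suppose that $s(1-a)<(1+\gamma)/2$. If $\gamma<1$, both $m$ and $mh^2p^2$ diverge. If $\gamma=1$, then $hp$ diverges and a single group suffices. In either case $T>st_0$ with high probability. Combined with $T\ge T_0$ and the upper bound, this gives $T/t_0\to s^*$. ∎

## Appendix C: Confounder frequencies under RZ sampling

Let $q_k=1-a_k$ be the probability that rank $k$ is omitted from a context, so that $q=q_1$. Put

$$\sigma=\ln(eM/C),\qquad b=C/\sigma.$$

We show that there are absolute constants $0<c\le1\le K$ such that, for all $1\le C<M$,

$$\ln(1/q_k)\le Kb/\sqrt k,\qquad\text{and}\qquad a_k\le Kb/k\ \text{ if }C\le M/2, \tag{C1}$$

$$q\le2e^{-cb},\qquad\text{and}\qquad q_k\ge\tfrac12q^{1-2\beta}\ \text{ for }k\ge2, \tag{C2}$$

where $\beta=c/(4K)$. We also show that

$$\ln(1/q)\sim b\qquad\text{if }b\to\infty\text{ and }C/M\to0. \tag{C3}$$

Give rank $k$ an independent exponential clock of rate $1/k$. The first $C$ clocks to ring form an RZ context. Let $S$ be the time of the $C$th ring among ranks $2,\dots,M$, and put $\psi(z)=\langle e^{-zS}\rangle$. A rank is omitted when $C$ other clocks ring before it. Replacing clock $k$ by the faster clock 1 makes the $C$th ring stochastically earlier, so

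$$q=\psi(1),\qquad q_k\ge\psi(1/k).$$

Given the order in which ranks $2,\dots,M$ ring, the gaps between rings are independent exponentials. The $m$th gap has rate at least

$$\omega_m=\sum_{k=m+1}^M\frac1k\ge\max\left\{\frac{M-m}{M},\ \ln\frac{M+1}{m+1}\right\}.$$

It follows that

$$-\ln\psi(z)\le\sum_{m=1}^C\ln(1+z/\omega_m). \tag{C4}$$

If $C\le M/2$, then $\omega_m\ge\ln[(1+M/C)/2]$ for all $m\le C$, and this is at least a constant times $\sigma$. Thus $a_k\le\ln(1/q_k)\le Kb/k$. If $C>M/2$, then $b\ge M/4$, and $\ln(1+x)\le\sqrt x$ gives

$$\ln(1/q_k)\le\sum_{j=1}^M\sqrt{M/(kj)}\le2M/\sqrt k.$$

This proves (C1).

Equation (C4) also gives

$$q\ge\prod_{m=1}^C\frac{M-m}{2M-m}\ge4^{-C}.$$

The last step holds because the factors decrease with $m$, and their product up to $m=M-1$ is $\binom{2M-1}{M}^{-1}\ge4^{-(M-1)}$.

The number of rings among ranks $2,\dots,M$ by time $s\le M$ is a sum of independent indicators. Its mean $n(s)$ is at most $\int_0^M\min(1,s/x)\,dx=s\ln(eM/s)$. Hence

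$$n(\theta b)\le\theta C\left[1+\frac{\ln(\sigma/\theta)}{\sigma}\right],\qquad0<\theta\le1. \tag{C5}$$

Choose $c$ with $c[2+\ln(1/c)]\le1/30$. Then

$$\Pr(S\le cb)\le n(cb)^C/C!\le(e/30)^C\le8^{-C}\le q/2.$$

The event $S>cb$ must therefore contribute at least $q/2$ to $\langle e^{-S}\rangle$, so

$$q/2\le\min\{e^{-cb},\ e^{-cb/2}\psi(\tfrac12)\}.$$

For $k\ge2$ we have $q_k\ge\psi(\frac12)$, and (C1) gives $e^{cb/2}\ge q^{-2\beta}$. This proves (C2).

Finally, under the hypotheses of (C3), equation (C4) gives $\ln(1/q)\le C/\omega_C\le(1+o(1))b$. For fixed $\theta<1$, (C5) gives $n(\theta b)\le(\theta+o(1))C$. Chernoff's bound then yields $\Pr(S\le\theta b)\le e^{-c_\theta C}$ for some $c_\theta>0$. Thus $q\le e^{-\theta b}+e^{-c_\theta\sigma b}$. Since $\sigma\to\infty$ and $\theta<1$ is arbitrary, (C3) follows.

## Appendix D: Learning time for the two RZ models

*Proof of (R4).* Call the words and meanings $i\le W^\beta$ the *head*, and the rest the *tail*. Put $m_0=\min(M,\lfloor W^{\beta/2}\rfloor)$ and $k_0=\beta m_0/6$, so that $k_0/\ln W\to\infty$. We first show that, with high probability:

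(a) the top-ranked confounder of word 1 is meaning 2, and that of every word $i\ge2$ has index below $i$;

(b) every candidate set contains at least $k_0$ head meanings.

Until a meaning below $i$ has been drawn for $\mathcal M_i$, each draw finds one with probability at least $(\ln i)/\mu$. A similar bound applies to meaning 2 in $\mathcal M_1$. Property (a) therefore fails with probability at most

$$e^{-M/(2\mu)}+\sum_{i\ge2}i^{-M/\mu}\to0.$$

During the first $m_0$ draws, at most $m_0$ meanings are unavailable. For large $W$, each of these draws thus falls in the head with conditional probability at least $\mu^{-1}\sum_{m_0<j\le W^\beta}1/j\ge\beta/3$. By Chernoff's bound, (b) fails with probability at most $We^{-\beta m_0/24}\to0$.

Fix candidate sets satisfying (a) and (b). All estimates below are uniform in these sets and in $C$.

Let $U$ be the first time that word 1 occurs without meaning 2, or word 2 without meaning 1. By (a), $U$ is exponential with rate $\nu=3q/(2\mu)$. Put $T'=\max(T_0,U)\le T$. Let $\pi(t)$ be the probability that the primed graph has a loop other than $(1,2)$. Then

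$$0\le\Pr(T>t)-\Pr(T'>t)\le\pi(t). \tag{D1}$$

Put $t_1=\max\{\frac34t_0,\ \mu/(q\ln W)\}$. We have $\Pr(T'\le t_1)\le H(\frac34t_0)+3/(2\ln W)\to0$. For $t\ge t_1$, define

$$y=\frac{t}{\mu W}\ge\frac34\ln W,\qquad z=\frac t\mu\min(q,1/W)\ge\frac1{\ln W}.$$

Considering $U$ and the rarest word gives the first bound below. Considering the rarest tenth of the words gives the second, with an absolute constant $c'>0$:

$$\Pr(T'>t)\ge e^{-3z/2},\qquad\Pr(T'>t)\ge c'\min(1,We^{-10y/9}). \tag{D2}$$

We claim that $\pi(t)=o(\Pr(T'>t))$ uniformly for $t\ge t_1$.

Consider first loops that meet the head. For a head word $i$ and a rank $k\ge2$, (C2) gives

$$\lambda_iq_k\ge\frac{W^\beta}{2}\,\frac t\mu\,q^{1-2\beta}W^{-2\beta}\ge\frac{W^\beta z}{2}.$$

By (B1), the probability that any such arrow survives is at most $W^2e^{-W^\beta z/2}=o(e^{-3z/2})$. If none survives, (a) shows that the only possible loop meeting the head is $(1,2)$.

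By (b), a loop within the tail uses only ranks $k>k_0$. We distinguish two cases.

If $q\le W^{-3}$, then (C1) and (C2) give, for large $W$,

$$\ln(1/q_k)\le\frac{K\ln(2/q)}{c\sqrt{k_0}}\le\tfrac13\ln(1/q).$$

Thus $q_k\ge q^{1/3}\ge W^2q$, and $\lambda_iq_k\ge Wz$ for every word. The probability that any arrow of such a rank survives is at most $W^2e^{-Wz}=o(e^{-3z/2})$.

If $q>W^{-3}$, then (C2) gives $b=O(\ln W)=o(M)$. For large $W$ it follows that $C\le M/2$ and $C=b\sigma=O(\ln^2W)$. By (C1), $a_k\le Kb/k_0\le\frac1{10}$ for all $k>k_0$. We apply (B2) to the tail alone, with $a=\frac1{10}$. A tail loop then has probability at most

$$2WC(1+y)^2e^{-9y/5}\le We^{-3y/2}.$$

This is at most $W^{-1/8}$, and it is also $o(We^{-10y/9})$. In both cases (D2) establishes the claim.

The time at which words $3,\dots,W$ have all been heard is independent of $U$. Word 1 or word 2 is unheard at time $t$ with probability at most $2e^{-Wy/2}$. Hence, for $t\ge t_1$,

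$$\Pr(T'\le t)=H(t)(1-e^{-\nu t})+o(e^{-y}).$$

Since $\Pr(T'>t)\ge e^{-y}$, this and (D1) prove (7) for $t\ge t_1$. For $t\le t_1$, both $1-L(t)$ and the bracket in (7) are $1-o(1)$.

Since $\pi(t_1)\to0$, $T'>t_1$ with high probability, and the primed graph only loses arrows, we also have

$$T=\max(T_0,U)\quad\text{with high probability}. \tag{D3}$$

Using $T_0/t_0\to1$, we obtain $\Pr(T=T_0)=1-e^{-\nu t_0}+o(1)$, which is (8).

If $C/C_c\to x\in(0,\infty)$, then $C/M\to0$ and $\sigma\sim\ln(M/\ln W)$, so $b\sim x\ln W$. By (C3), $q=W^{-x+o(1)}$. The remaining assertions follow from (8), (D3) and the fact that $q$ decreases with $C$. ∎

*Proof of (R5).* Again write $y=t/(\mu W)$. Suppose first that

$$y\ge y_1:=\max\left\{\tfrac34\ln W,\ \frac1{q\ln\ln W}\right\}.$$

By (C2), $b=O(\ln y)$, and hence $C=O(y^2)$. The same equation gives $yq_k\ge y^{2\beta}/(2\ln\ln W)\ge y^\beta$ for $k\ge2$ and large $W$.

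Condition on all words having been heard. Expression (2) decreases with $\lambda_i$, and $\lambda_i\ge y$. The expected number of survivors of rank at least two is therefore, for each word, at most

$$\sum_{k\ge2}2ya_ke^{-yq_k}\le2yCe^{-y^\beta}=o(1).$$

Rank one survives with a probability $p_i$ that satisfies $|p_i-e^{-q\lambda_i}|\le e^{-y}$. A Riemann sum of a monotone function with values in $[0,1]$ has error at most $1/W$, so $W^{-1}\sum_ip_i=u+o(1)$.

The rows of the arrow matrix remain independent after averaging over the lists. Its mean has zero diagonal and off-diagonal entries $X_{ij}=x_i=(p_i+o(1))/(W-1)$. Equation (A1) bounds $\overline L/H$ below by $D(X)$. Keeping only the arrows of rank one, and using the equality case of (A1), bounds $\overline L/H$ above by the same expression with $x_i=p_i/(W-1)$.

For a matrix of this form, the rank-one determinant formula gives

$$\det(I-sX)=\prod_i(1+sx_i)\left[1-\sum_i\frac{sx_i}{1+sx_i}\right].$$

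The bracket decreases with $s$, so $\rho(X)<1$ exactly when it is positive at $s=1$. Thus $D(X)$ is the positive part of this expression at $s=1$. Since $x_i=O(1/W)$ and $\sum_ix_i=u+o(1)$, both bounds equal $(1-u)e^u+o(1)$. This proves (10) for $y\ge y_1$.

At $y=y_1$, either $t=\frac34t_0$ and $H=o(1)$, or $qy=1/\ln\ln W$ and $u=1-o(1)$. Both $\overline L$ and $H(1-u)e^u$ are therefore $o(1)$ there. Both are nondecreasing in time, so (10) also holds for $y<y_1$. ∎
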